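\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bL}{\bm{L}}
\newcommand{\calF}{\mathcal{F}_{\alpha,\beta}}
\newcommand{\fa}{f_{\mathrm a}}
\newcommand{\fb}{f_{\mathrm b}}
\newcommand{\xa}{x^{\mathrm a}}
\newcommand{\xb}{x^{\mathrm b}}

\title{A Short Proof of the Stability of Decentralized Gradient Descent in Open Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized gradient descent (DGD) lets $n$ networked agents approximately minimize the sum of their local functions. Hendrickx and Rabbat proved that it has an invariant ball even when these functions are replaced at every iteration, provided that they remain smooth and strongly convex with minimizers in the unit ball. We prove their theorem by chaining two inequalities: the smoothness bound at the next iterate and the strong convexity bound at the origin. The proof does not locate the moving optimum, invokes no convergence theorem, and has no case distinction. It shows that every ball centered at the origin with radius at least $\sqrt{n\kappa}$ is invariant, where $\kappa$ is the condition number. This threshold is smaller than the original radius, depends neither on the network nor on the penalty parameter, and is optimal within a factor of two in dimension at least two. We also recover, in a few lines each, their bounds on the location and the sensitivity of the minimizers.
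\end{abstract}

\section{Introduction}

In consensus optimization, $n$ agents cooperate to solve
\begin{equation}\label{eq:prob}
\operatorname*{minimize}_{x\in\R^d}\quad f(x):=\sum_{i=1}^n f_i(x).
\end{equation}
Agent $i$ knows only $f_i$, keeps an estimate $x_i\in\R^d$ of the solution, and shares it with its neighbors in a graph. The system is \emph{open} if agents, and hence functions, can be replaced while the computation is running.

The basic method for \eqref{eq:prob} is decentralized gradient descent (DGD) \cite{NO}. For fixed functions, it has been analyzed as gradient descent on a penalized objective \cite{YLY} and as the iteration of a contraction \cite{LM}. For open systems, the main theorem of Hendrickx and Rabbat \cite[Theorem~4]{HR} gives a ball that the iterates never leave once inside it, whatever the sequence of replacements. Their proof first locates the minimizer of the penalized objective and then studies a gradient step relative to that point. It involves a reduction to the largest step size, a co-coercivity inequality, two scalar maximizations, and separate arguments for small iterates and for small condition numbers.

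Later work has improved the bounds on the minimizers. Zamani, Glineur and Hendrickx \cite{ZGH} found the tight bound for the minimizer of $f$. Closest to our argument, Abrar, Michelusi and Larsson \cite[Lemma~2]{AML} bound the \emph{fixed points} of DGD by $\sqrt{n\kappa}$, where $\kappa$ is the condition number, by evaluating the strong convexity inequality at the origin; see also \cite{AML2}. In \cite{AML}, the iterates are then controlled through a contraction estimate and the drift of these fixed points.

This paper gives a direct proof of the stability theorem. The idea is to compare the iterate itself with the origin, where the penalty vanishes, so that the moving minimizer never appears. The one-step estimate that does this (Lemma~\ref{lem:step}) is a form of the classical inequality for a gradient step with an arbitrary comparison point \cite{Nes,BT}. Keeping that point fixed while the functions change is usual in online learning \cite{Zin}, as is bounding the gradient of a non-negative smooth function by its value \cite{SST}. Our contribution is to observe that this estimate, proved below from the definitions, replaces the whole argument of \cite{HR} and gives a radius of the optimal order.

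The stability theorem is proved in Section~\ref{sec:stab}, which relies only on Section~\ref{sec:prob}. Sections~\ref{sec:loc} and~\ref{sec:change} give short proofs of the two accompanying results \cite[Theorems~1 and~2]{HR}.

\section{Problem formulation and notation}\label{sec:prob}

We write $\norm{\cdot}$ for the Euclidean norm and $B(0,r)$ for the closed ball of radius $r$ around the origin.

\subsection{Objective functions}

Fix $0<\alpha\le\beta$ and let $\kappa:=\beta/\alpha$. As in \cite{HR}, all local objectives belong to the class $\calF$ of functions $h:\R^d\to\R$ that satisfy the next two assumptions.

\begin{assumption}\label{ass:reg}
The function $h$ is differentiable, $h-\frac{\alpha}{2}\norm{\cdot}^2$ is convex, and $\nabla h$ is $\beta$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:min}
The minimum of $h$ equals $0$ and is attained in $B(0,1)$.
\end{assumption}

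Under Assumption~\ref{ass:reg}, the remainder
\[
E_h(x,y):=h(y)-h(x)-\nabla h(x)^\T(y-x)
\]
obeys the usual quadratic bounds
\begin{equation}\label{eq:quad}
\tfrac{\alpha}{2}\norm{y-x}^2\le E_h(x,y)\le\tfrac{\beta}{2}\norm{y-x}^2 .
\end{equation}
The lower bound says that $h-\frac{\alpha}{2}\norm{\cdot}^2$ lies above its tangent at $x$. The upper bound comes from integrating the Lipschitz condition along the segment from $x$ to $y$. Taking $y=0$ and $x$ the minimizer of $h$, we see that every $h\in\calF$ satisfies
\begin{equation}\label{eq:zero}
h\ge0,\qquad h(0)\le\beta/2 .
\end{equation}

\subsection{Communication graph}

The network is described by symmetric weights $a_{i,j}=a_{j,i}\ge0$. We do not need the connectivity and the positive diagonal that are also assumed in \cite{HR}. Let $L$ be the graph Laplacian, $\lambda_n$ its largest eigenvalue, and $\bL:=L\otimes I_d$. For $\bx=(x_1,\dots,x_n)\in\R^{nd}$,
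\begin{equation}\label{eq:lap}
0\le\sum_{i<j}a_{i,j}\norm{x_i-x_j}^2=\bx^\T\bL\bx\le\lambda_n\norm{\bx}^2 .
\end{equation}

\subsection{Decentralized Gradient Descent (DGD)}

Given a step size $\eta>0$ and a penalty parameter $\rho\ge0$, DGD performs the updates
\begin{equation}\label{eq:dgd}
x_i^{k+1}=x_i^k-\eta\Big(\nabla f_i(x_i^k)+\rho\sum_{j=1}^n a_{i,j}(x_i^k-x_j^k)\Big).
\end{equation}
Following \cite{YLY,HR}, we write them as $\bx^{k+1}=\bx^k-\eta\nabla F_\rho(\bx^k)$, where
\[
F_\rho(\bx):=\sum_{i=1}^n f_i(x_i)+\frac{\rho}{2}\,\bx^\T\bL\bx .
\]

\begin{proposition}\label{prop:F}
If $f_1,\dots,f_n\in\calF$, then $F_\rho\ge0$, $F_\rho(0)\le n\beta/2$, and $F_\rho$ satisfies \eqref{eq:quad} with $\beta+\rho\lambda_n$ in place of $\beta$.
\end{proposition}

\begin{proof}
Sum \eqref{eq:quad} and \eqref{eq:zero} over the agents. The penalty is non-negative and vanishes at $0$. Its remainder is $\frac{\rho}{2}(\by-\bx)^\T\bL(\by-\bx)$, which lies between $0$ and $\frac{\rho\lambda_n}{2}\norm{\by-\bx}^2$ by \eqref{eq:lap}.
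\end{proof}

\section{Location of the minimizers}\label{sec:loc}

The following result is \cite[Theorem~1]{HR}, with $\sqrt\kappa$ in place of $1+\sqrt\kappa$.

\begin{theorem}\label{thm:loc}
If $f_1,\dots,f_n\in\calF$, then the minimizer of $f$ lies in $B(0,\sqrt\kappa)$ and that of $F_\rho$ lies in $B(0,\sqrt\kappa)^n$.
\end{theorem}

\begin{proof}
The lower bound in \eqref{eq:quad} at $y=0$, together with \eqref{eq:zero}, gives
\begin{equation}\label{eq:out}
\nabla f_i(x)^\T x\ge\tfrac{\alpha}{2}\big(\norm{x}^2-\kappa\big)
\end{equation}
for all $x$. At the minimizer of $f$, the left-hand sides sum to zero over $i$, which proves the first claim. At the minimizer of $F_\rho$, a block $x_i$ of largest norm satisfies
\[
\nabla f_i(x_i)^\T x_i=\rho\sum_j a_{i,j}\big(x_j^\T x_i-\norm{x_i}^2\big)\le0,
\]
so $\norm{x_i}^2\le\kappa$ by \eqref{eq:out}.
\end{proof}

The first claim also appears in \cite[Lemma~2]{AML}, and the tight radius for it is $\frac12(\sqrt\kappa+1/\sqrt\kappa)$ \cite[Theorem~5.1]{ZGH}.

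\section{Impact of function change}\label{sec:change}

Let $n\ge2$ and $f_1,\dots,f_{n-1},\fa,\fb\in\calF$. Denote by $\xa$ and $\xb$ the minimizers of $f$ when $f_n=\fa$ and $f_n=\fb$, respectively. We bound their distance by the replace-one argument familiar from learning theory \cite{BE}.

\begin{theorem}\label{thm:change}
The distance $\delta:=\norm{\xa-\xb}$ satisfies
\[
\delta\le\min\left(2\sqrt\kappa,\ \frac{\sqrt\kappa+2\kappa}{\sqrt n},\ \frac{2\kappa+2\kappa^{3/2}}{n}\right).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:loc} gives the first bound. It also places $\xb$ within distance $1+\sqrt\kappa$ of the minimizers of $\fa$ and $\fb$, so both gradients at $\xb$ have norm at most $\beta(1+\sqrt\kappa)$. The function $h:=f_1+\dots+f_{n-1}+\fa$ has $\nabla h(\xa)=0$ and $\nabla h(\xb)=\nabla\fa(\xb)-\nabla\fb(\xb)$. Hence, by \eqref{eq:quad} for its $n$ summands,
\begin{align*}
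n\alpha\delta^2&\le E_h(\xa,\xb)+E_h(\xb,\xa)\\
&=\nabla h(\xb)^\T(\xb-\xa)\le2\beta(1+\sqrt\kappa)\,\delta,
\end{align*}
which is the third bound. The product of the first and third bounds gives $n\delta^2\le4\kappa^{3/2}+4\kappa^2\le(\sqrt\kappa+2\kappa)^2$, which is the second.
\end{proof}

This implies \cite[Theorem~2]{HR}, where the three terms are $4+4\sqrt\kappa$, $(4\sqrt\kappa+2\kappa)/\sqrt{n-1}$ and $(4\kappa+2\kappa^{3/2})/n$.

\section{Stability of DGD}\label{sec:stab}

We come to the main result. In an open system, the function $f_i$ in \eqref{eq:dgd} is replaced at iteration $k$ by an arbitrary $f_i^k\in\calF$. If $F_\rho^k$ denotes the penalized objective built from $f_1^k,\dots,f_n^k$, the dynamics are
\begin{equation}\label{eq:open}
\bx^{k+1}=\bx^k-\eta\nabla F_\rho^k(\bx^k).
\end{equation}

\begin{theorem}\label{thm:stab}
Let $f_i^k\in\calF$ for all $i$ and $k$, and let $0<\eta\le1/(\beta+\rho\lambda_n)$. The iterates \eqref{eq:open} satisfy
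\begin{equation}\label{eq:main}
\norm{\bx^{k+1}}^2\le(1-\eta\alpha)\norm{\bx^k}^2+\eta\alpha\,n\kappa .
\end{equation}
Consequently, for every $R\ge\sqrt{n\kappa}$, the bound $\norm{\bx^{k_0}}\le R$ implies $\norm{\bx^k}\le R$ for all $k\ge k_0$.
\end{theorem}

For the same functions and step sizes, \cite[Theorem~4]{HR} asserts this invariance for the radius
\begin{equation}\label{eq:HR}
R=\Big(1+\sqrt{2\max(3,\kappa_\rho)}\Big)\sqrt n\,(1+\sqrt\kappa),
\end{equation}
where $\kappa_\rho:=(\beta+\rho\lambda_n)/\alpha$. This radius exceeds $\sqrt{n\kappa}$, so their theorem is a special case of Theorem~\ref{thm:stab}.

By \eqref{eq:main}, the excess of $\norm{\bx^k}^2$ over $n\kappa$ shrinks at least by the factor $1-\eta\alpha$ at each step. Every trajectory therefore approaches $B(0,\sqrt{n\kappa})$; the analogous statement for \eqref{eq:HR} is announced without proof in \cite{HR}. Moreover, the growth of \eqref{eq:HR} with $\rho$ suggested a possible trade-off between accuracy and stability. Theorem~\ref{thm:stab} shows that the invariant radius need not grow with $\rho$, although a larger $\rho$ still calls for a smaller step size.

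\subsection{An Intermediate Result on Gradient Descent}

\begin{lemma}\label{lem:step}
Let $h\ge0$ be differentiable and satisfy \eqref{eq:quad} with $\bar\beta$ in place of $\beta$, and let $0<\eta\le1/\bar\beta$. Then, for all $x$,
\[
\norm{x-\eta\nabla h(x)}^2\le(1-\eta\alpha)\norm{x}^2+2\eta\,h(0).
\]
\end{lemma}

\begin{proof}
Let $g:=\nabla h(x)$. The upper bound in \eqref{eq:quad} at $y=x-\eta g$ gives $0\le h(y)\le h(x)-\frac{\eta}{2}\norm{g}^2$. Chaining this with the lower bound at $y=0$, we get
\[
\tfrac{\eta}{2}\norm{g}^2\le h(x)\le h(0)+g^\T x-\tfrac{\alpha}{2}\norm{x}^2 .
\]
Therefore
\begin{align*}
\norm{x-\eta g}^2&=\norm{x}^2+2\eta\big(\tfrac{\eta}{2}\norm{g}^2-g^\T x\big)\\
&\le\norm{x}^2+2\eta\,h(0)-\eta\alpha\norm{x}^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}

\begin{proof}
By Proposition~\ref{prop:F}, Lemma~\ref{lem:step} applies to $h=F_\rho^k$ with $\bar\beta=\beta+\rho\lambda_n$, and $2h(0)\le n\beta=\alpha n\kappa$. This is \eqref{eq:main}. Since $0<\eta\alpha\le1$, its right-hand side is a convex combination of $\norm{\bx^k}^2$ and $n\kappa$. It is thus at most $R^2$ when both of these are, and the invariance follows by induction on $k$.
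\end{proof}

\subsection{Tightness}

The next example plays no part in the proof. It shows that the threshold $\sqrt{n\kappa}$ cannot be halved, whatever the network, the penalty and the step size.

\begin{proposition}\label{prop:tight}
Let $d\ge2$ and $0\le R\le\frac12\sqrt{n\kappa}$. There are functions $f_i^0\in\calF$ and a state $\bx^0$ such that $\norm{\bx^0}=R<\norm{\bx^1}$.
\end{proposition}

\begin{proof}
We use the extremal vectors of the Kantorovich inequality. Let $H:=\operatorname{diag}(\alpha,\beta,\dots,\beta)$ and
\[
u:=\frac{\sqrt\beta\,e_1+\sqrt\alpha\,e_2}{\sqrt{\alpha+\beta}},\qquad
z:=\frac{\sqrt\alpha\,e_1+\sqrt\beta\,e_2}{\sqrt{\alpha+\beta}},
\]
where $e_1,e_2$ are the first two coordinate vectors. These are unit vectors, with $u^\T Hz=\alpha\sqrt\kappa$ and $u^\T Hu=2\alpha\beta/(\alpha+\beta)<2\alpha$. Give every agent the function $\frac12(x-z)^\T H(x-z)$, which is in $\calF$, and the state $ru$, where $r:=R/\sqrt n\le\sqrt\kappa/2$. The coupling terms in \eqref{eq:dgd} vanish, so for every $i$,
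\[
\norm{x_i^1}\ge u^\T x_i^1=r+\eta\big(u^\T Hz-r\,u^\T Hu\big)>r .\qedhere
\]
\end{proof}

\section{Conclusion}

The stability of DGD under arbitrary changes of the local functions follows from the two quadratic bounds \eqref{eq:quad}, because the penalized objective is always non-negative and at most $n\beta/2$ at the origin. There is no need to follow its minimizer. For $d\ge2$, the smallest invariant ball centered at the origin has a radius between $\frac12\sqrt{n\kappa}$ and $\sqrt{n\kappa}$, for every network, penalty and admissible step size. It would be interesting to know whether a fixed comparison point is equally effective for methods with auxiliary states, such as gradient tracking.

\end{document}
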